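\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\renewcommand{\thealgorithm}{\Alph{algorithm}}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{theorem}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}

\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\I{{\mathbb{I}}}
\def\Perr{P_{\rm error}}
\def\sign{{\rm sign}}
\def\KL{{\rm KL}}

\begin{document}
\title{A Short Proof of Budget-optimality for Adaptive Schemes in Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A requester who buys labels from a crowd knows neither which workers are reliable nor which tasks are hard. How accurate can she be on a given budget, if she may assign tasks adaptively? For the generalized Dawid-Skene model, the main theorem of Khetan and Oh states that $\Gamma$ responses on $m$ tasks suffice for an error of $C_1e^{-(C_\delta/4)(\Gamma/m)\lambda\sigma^2}$, where $\lambda$ and $\sigma^2$ measure the quality of the tasks and of the crowd. Their argument uses message passing on random graphs, density evolution, a central limit theorem, and an oracle.

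We give a short proof of this guarantee with a simpler scheme. Each worker is scored on a few anchor tasks calibrated by the crowd itself, and each remaining task is decided by a sequential test. The analysis needs only Hoeffding's inequality, Wald's identity and Ville's inequality. It is non-asymptotic, uses no oracle, and replaces the prior-dependent constants $C_1\ge1$ and $C_\delta/4\le1/20$ by $1$ and $1/20$. We also prove the matching lower bound. Finally, we show that the original statement needs two corrections: it can fail for the original algorithm, and it tacitly requires that the average reliability of the crowd not vanish too fast.
\end{abstract}

\section{Introduction}

Labels bought on a crowdsourcing platform are noisy, so a requester shows each task to several workers and aggregates their answers. Since every answer costs money, she has two decisions to make well. The {\em inference algorithm} should listen most to the reliable workers, and the {\em task assignment} should spend most on the ambiguous tasks. Each decision appears to depend on the other. A worker is judged by her agreement with the labels, while the labels are estimated from the workers judged to be good.

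Khetan and Oh \cite{KO16} identified the optimal trade-off between budget and accuracy for this problem. They estimate workers and tasks jointly, and most of their proof goes into tracking the resulting iteration. We observe that an adaptive requester can avoid the iteration. She first learns a handful of tasks very accurately by plain averaging, and then uses them to score every later worker. The weighted votes on any other task then form a random walk, and it only remains to find the sign of its drift.

\subsection{Model and problem formulation}

We use the model of \cite{KO16}, written in the centered variables $a_i=2q_i-1$ and $b_j=2p_j-1$.

\bigskip\noindent
{\bf Task assignment and inference.}
There are $m$ binary tasks. Workers arrive one at a time and never return. Worker $j$ receives a set of tasks $T_j\subseteq[m]$, which may depend on the responses of earlier workers, and gives a response $A_{ij}\in\{\pm1\}$ for each $i\in T_j$. A scheme has {\em budget} $\Gamma$ if $\E[\sum_j|T_j|]\le\Gamma$. It ends by outputting labels $\hat t_1,\dots,\hat t_m$.

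\bigskip\noindent
{\bf Worker responses.}
Task $i$ has a hidden parameter $a_i\in[-1,1]$, and worker $j$ has a hidden parameter $b_j\in[-1,1]$. Given all the parameters, the responses are independent random signs, and $A_{ij}$ has mean $a_ib_j$. This is the {\em generalized Dawid-Skene model}.

\bigskip\noindent
{\bf Prior distributions.}
The $a_i$'s are i.i.d., the $b_j$'s are i.i.d., and the two sequences are independent. With $\lambda_i\equiv a_i^2$, set
\[
\mu\equiv\E[b_j]>0\,,\qquad \sigma^2\equiv\E[b_j^2]\,,\qquad \lambda\equiv\big(\E[1/\lambda_i]\big)^{-1}\,.
\]
Let $\lambda_{\min}>0$ and $\lambda_{\max}$ be the endpoints of the support of $\lambda_i$. As in \cite{KO16}, the requester knows $\mu$, $\sigma^2$, $\lambda$ and $\lambda_{\min}$, and she knows no true label.

In \cite{KO16} she also knows the masses that the law of $\lambda_i$ gives to the bins $(2^{-s}\lambda_{\max},2^{1-s}\lambda_{\max}]$, $s\ge1$. We need these only to state the constants of that paper. If $\delta_{\max}$ and $\delta_{\min}$ are the largest and smallest nonzero masses, the constants are
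\begin{equation}\label{eq:const}
C_1\equiv\log_2\frac{2\delta_{\max}}{\delta_{\min}}\,\log_2\frac{2\lambda_{\max}}{\lambda_{\min}}\ge1\,,\qquad
C_\delta\equiv\Big(4+\Big\lceil\log\frac{2\delta_{\max}}{\delta_{\min}}\Big\rceil\Big)^{-1}\le\frac15\,.
\end{equation}

\bigskip\noindent
{\bf Performance measure.}
The true label of task $i$ is $t_i=\sign(a_i)$, and the error of a scheme is $\Perr\equiv\frac1m\sum_{i=1}^m\P[\hat t_i\ne t_i]$.

\subsection{Related work}

The case $a_i=\pm1$ is the model of Dawid and Skene \cite{DS79}, and the generalization comes from \cite{ZLPMS15}. For $a_i=\pm1$, Karger, Oh and Shah \cite{KOS14} showed that a budget of order $(m/\sigma^2)\log(1/\varepsilon)$ is necessary and sufficient for error $\varepsilon$, with or without adaptivity.

The closest work is \cite{KO16}, whose Theorems 2.1 and 2.2 give the rate $(m/(\lambda\sigma^2))\log(1/\varepsilon)$ for adaptive schemes in the general model. Their algorithm runs the message passing of \cite{KOS14} in rounds and sub-rounds scheduled from the binned prior. The analysis approximates the assignment graph by a tree, solves recursions for the means and variances of the messages, and passes to a Gaussian limit. It assumes an oracle for the average difficulty of the remaining tasks. We are not aware of another proof of their upper bound.

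The ingredients of our scheme have precedents. Scoring workers on control questions with {\em known} answers is studied in \cite{HJV13,LSI13,LL15}, and \cite{HJV13,LL15} weight votes linearly in the estimated reliability. Abraham et al.\ \cite{AAK14} stop collecting votes when the margin crosses a square-root boundary, and they propose using the crowd to create control questions. Their stopping rules take worker scores as given, and their cost bound has an extra logarithm of the task difficulty.

Finding the signs of many means on a shared budget is the thresholding bandit problem. There the sum of inverse squared gaps plays the role of $m/\lambda$ \cite{LGC16}, and Tao et al.\ \cite{TBPZ19} bound the expected number of errors without losing a factor for the union bound over time. Applied to the raw responses, whose means are $\mu a_i$, such results give $\mu^2$ in the exponent, which can be far smaller than $\sigma^2$. Building a curved boundary from straight lines, each controlled by an exponential supermartingale, goes back to Darling and Robbins \cite{DR67}; see \cite{HRMS21} for a modern account. Our lower bound is the usual change-of-measure argument for bandits \cite[Chapters 14--15]{LS20}.

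\subsection{Contributions}

We prove the budget and error guarantee of \cite[Theorem 2.2]{KO16} from two short lemmas. The first says that a vote weighted by $O(1/(\lambda_{\min}\sigma^2))$ crowd-calibrated anchors is as good, up to constants, as a vote weighted by the true $b_j$. The second analyzes a sequential test whose lines have intercepts spaced $\lambda^{-1/2}$ apart. With this spacing, the error and the cost both average over the prior by Jensen's inequality, so the tasks need not be binned. The resulting bound holds for every $m$, has absolute constants, and needs no oracle. In the regime of \cite{KO16}, each worker still answers only $O(\log m)$ tasks.

Our statement departs from the printed one in two ways: it concerns a different algorithm, and it makes explicit a weak lower bound on $\mu$. We show that some change is unavoidable on both counts.

\subsection{Outline and notations}

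Section \ref{sec:main} states the lower bound, the scheme and its guarantee. Section \ref{sec:inner} states the two lemmas, and Section \ref{sec:barrier} explains the two departures from \cite{KO16}. The proofs are in Section \ref{sec:proof}, where Sections \ref{sec:ub}--\ref{sec:cor} contain the whole proof of the upper bound. Section \ref{sec:disc} concludes. Table \ref{tbl} defines the parameters of the scheme. Logarithms are natural unless a base is shown.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
notation & definition & role\\\hline\hline
$L$ & $\Gamma\lambda\sigma^2/(20m)$ & target error exponent\\\hline
$r$ & $\lceil 4/(\lambda_{\min}\sigma^2)\rceil$ & number of anchor tasks\\\hline
$n_0$ & $\lfloor\Gamma/(10r)\rfloor$ & number of calibration workers\\\hline
$\eta$ & $2r\exp(-n_0\mu^2\lambda_{\min}/882)$ & bound on calibration failure\\\hline
$h$ & $\lambda^{-1/2}$ & spacing of the intercepts\\\hline
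$\mathcal C$ & $\{2L+h,\,2L+2h,\,2L+3h,\dots\}$ & set of intercepts\\\hline
$g(n)$ & $\min_{c\in\mathcal C}\,(c+L\sigma^2n/c)$ & stopping boundary\\\hline
\end{tabular}
\end{center}
\caption{Notations}\label{tbl}
\end{table}

\section{Main Results under the Adaptive Scenario}\label{sec:main}

\subsection{Fundamental limit under the adaptive scenario}

The following is \cite[Theorem 2.1]{KO16} with an explicit constant.

\begin{theorem}\label{thm:lb}
For all $\lambda\in(0,1]$ and $\sigma^2\in(0,1)$ there are priors with these parameters, and with $\mu=\sigma$, under which every scheme with budget $\Gamma$ has
\[
\Perr\;\ge\;\frac14\exp\Big(-\frac{2}{1-\lambda\sigma^2}\cdot\frac{\Gamma\lambda\sigma^2}{m}\Big)\,.
\]
\end{theorem}

Error $\varepsilon$ therefore requires $\Gamma\ge\frac{1-\lambda\sigma^2}{2}\cdot\frac{m}{\lambda\sigma^2}\log\frac1{4\varepsilon}$.

\subsection{Upper bound on the achievable error rate}

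\subsubsection{The adaptive approach.}

Algorithm \ref{algo} uses tasks $1,\dots,r$ as {\em anchors}. It estimates their parameters by averaging, which gives weights $w_k\approx1/a_k$. Every later worker answers the anchors along with $2r$ open tasks. Her answers on the anchors give an estimate $y_j$ of $b_j$, and her other answers count with weight $y_j$. A task is closed when its score crosses the boundary $g$. To {\em guess} a label means to toss a fair coin.

\begin{algorithm}[ht]
\caption{Anchored Sequential Voting}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $m,\Gamma,\mu,\sigma^2,\lambda,\lambda_{\min}$
\ENSURE labels $\{\hat t_i\}_{i\in[m]}$
\STATE If $L\le\log2$ or $3r>m$, guess all labels and stop. \label{l:trivial}
\STATE Give the anchors to $n_0$ workers. For $k\in[r]$, set $\hat a_k\leftarrow\frac1{\mu n_0}\sum_{j\le n_0}A_{kj}$ and $w_k\leftarrow\frac{22}{21\,\hat a_k}$ (or $w_k\leftarrow0$ if $\hat a_k=0$). \label{l:cal}
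\STATE Set $M\leftarrow\{r+1,\dots,m\}$, and set $x_i\leftarrow0$, $\ell_i\leftarrow0$ for $i\in M$.
\WHILE{$|M|\ge2r$, for at most $\lfloor\Gamma/(30r\eta)\rfloor$ iterations,} \label{l:loop}
\STATE Give a new worker $j$ the anchors and the first $2r$ tasks of $M$.
\STATE $y_j\leftarrow\frac1r\sum_{k\le r}w_kA_{kj}$
\FOR{each task $i$ among these $2r$}
\STATE $x_i\leftarrow x_i+y_jA_{ij}$, \; $\ell_i\leftarrow\ell_i+1$
\STATE If $|x_i|\ge g(\ell_i)$, set $\hat t_i\leftarrow\sign(x_i)$ and remove $i$ from $M$.
\ENDFOR
\ENDWHILE
\STATE Guess the labels of the anchors and of the tasks left in $M$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Justification of the choice of $g$.}

The score of a task with $|a_i|=a$ drifts toward the true label at speed about $a\sigma^2$. If $a$ were known, we would use the single line $c+L\sigma^2n/c$ with $c\approx2L/a$. Its slope is half the drift, so the score reaches it after about $4L/(a^2\sigma^2)$ votes. Since $a$ is unknown, we use all the intercepts in $\mathcal C$ at once. The minimum defining $g(n)$ is attained at an intercept adjacent to $\sqrt{L\sigma^2n}$, so each response takes $O(1)$ operations to process. The cap on the iterations in line \ref{l:loop} protects the budget when the calibration fails.

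\subsubsection{Performance guarantee.}

\begin{theorem}\label{thm:ub}
For all $m$ and $\Gamma$, and all priors with $\mu>0$ and $\lambda_{\min}>0$, Algorithm \ref{algo} collects at most $\Gamma$ responses in expectation, gives each worker at most $3r$ tasks, and achieves
\begin{equation}\label{eq:ub}
\Perr\;\le\;\exp\Big(-\frac{\Gamma\lambda\sigma^2}{20\,m}\Big)+\frac{3r}{m}+9\eta\,.
\end{equation}
\end{theorem}

The last two terms vanish in the regime of \cite[Theorem 2.2]{KO16}, and we recover the conclusions of that theorem.

\begin{coro}\label{cor}
Let the priors and the budget depend on $m$, with $\Gamma=\Theta(m\log m)$, $\lambda_{\max}/\lambda_{\min}=O(1)$ and $\mu\ge(\log m)/\sqrt m$. Then Algorithm \ref{algo} has budget $\Gamma$. If $(\Gamma/m)\lambda\sigma^2=\Theta(1)$, it achieves
\begin{equation}\label{eq:KO}
\Perr\;\le\;C_1e^{-(C_\delta/4)(\Gamma/m)\lambda\sigma^2}+o(1)\,,
\end{equation}
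and if $(\Gamma/m)\lambda\sigma^2=\omega(1)$, it achieves $\Perr\to0$. In both cases each worker receives $O(\log m)$ tasks.
\end{coro}

The hypothesis $\delta_{\max}/\delta_{\min}=O(1)$ of \cite{KO16} is not needed. The condition on $\mu$ holds for large $m$ whenever the worker prior is fixed. It also holds whenever no worker is adversarial, since $b_j\ge0$ gives $\mu\ge\sigma^2=\Omega(1/\log m)$. In this regime a budget of $20\frac{m}{\lambda\sigma^2}\log\frac1\varepsilon$ gives error at most $\varepsilon+o(1)$, which matches Theorem \ref{thm:lb} up to an absolute constant for each fixed $\varepsilon\le1/8$.

\section{Analysis of the inner loop}\label{sec:inner}

Theorem \ref{thm:ub} rests on two lemmas. The first describes a single weighted vote.

\begin{lemma}\label{lem:vote}
Fix the task parameters, and fix weights with $1\le w_ka_k\le1.1$ for all $k\in[r]$. For a task $i>r$ and a new worker $j$, let $Z=t_iy_jA_{ij}$, $a=|a_i|$, and $D=\frac{1.1}{r}\sum_{k\le r}1/|a_k|$. Then
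\begin{equation}\label{eq:vote}
|Z|\le D\,,\qquad \E[Z]\ge a\sigma^2\,,\qquad \E[e^{-uZ}]\le e^{\sigma^2u(u-a)}\;\text{ for }0\le u\le\tfrac32\,.
\end{equation}
\end{lemma}

The second describes the test applied to a sequence of such votes.

\begin{lemma}\label{lem:test}
Let $Z_1,Z_2,\dots$ be i.i.d.\ and satisfy \eqref{eq:vote} for some constants $a\in(0,1]$ and $D$. Let $S_n=Z_1+\dots+Z_n$ and $N=\inf\{n\ge1:|S_n|\ge g(n)\}$. Then
\[
\sigma^2\,\E[N]\;\le\;\frac{4L}{a^2}+\frac{2(h+D)}{a}\,,\qquad\text{and}\qquad \P[S_N<0]\;\le\;\frac{e^{-L}}{ah}\,.
\]
\end{lemma}

\section{The spectral barrier and the role of $\mu$}\label{sec:barrier}

This section explains why Corollary \ref{cor} is not worded exactly as \cite[Theorem 2.2]{KO16}. Nothing in it is used to prove the results above.

\bigskip\noindent
{\bf The algorithm.}
The bound \eqref{eq:KO} is asserted in \cite{KO16} for Algorithm 1 of that paper. The proof simplifies the variance of the messages in a way that is valid only above the spectral barrier described in \cite[Section 4]{KO16}. The hypotheses of the theorem allow the first round to fall below this barrier. Noise then pushes almost every score past the threshold, and hard tasks are labelled too early.

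\begin{propo}\label{pro:barrier}
There is a sequence of instances with $\Gamma=\Theta(m\log m)$, $(\Gamma/m)\lambda\sigma^2=\Theta(1)$, $\mu=\Theta(1/\sqrt{\log m})$, and a fixed, finitely supported task prior, for which
$C_1e^{-(C_\delta/4)(\Gamma/m)\lambda\sigma^2}<10^{-20}$, while Algorithm 1 of \cite{KO16}, run with its oracle, has $\liminf_{m\to\infty}\Perr>1/6$.
\end{propo}

Algorithm \ref{algo} does achieve \eqref{eq:KO} on these instances, by Corollary \ref{cor}.

\bigskip\noindent
{\bf The average reliability.}
Only $\mu>0$ is assumed explicitly in \cite{KO16}, although the priors may vary with $m$. Their proof needs more. It discards the last term of the variance in their Lemma 6.3, and the ratio of that term to the squared mean is at least $\mu^{-2}\ell^{-2k}$, where $\ell=\Theta(\log m)$ and $k=\Theta(\sqrt{\log m})$. This step thus requires $\mu\ge m^{-o(1)}$, which is stronger than our condition. In fact our condition cannot be weakened by more than a power of $\log m$, whatever the scheme.

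\begin{propo}\label{pro:mu}
Let the $a_i$'s be uniform signs and the $b_j$'s be signs with mean $\mu\in(0,1)$, so that $\lambda=\sigma^2=1$. Then every scheme with budget $\Gamma$ has $\Perr\ge\frac14\exp(-2\Gamma\mu^2/(1-\mu^2))$. In particular, if $\Gamma=\Theta(m\log m)$ and $\mu=O(1/\sqrt{m\log m})$, then $\Perr$ stays bounded away from zero although $(\Gamma/m)\lambda\sigma^2\to\infty$.
\end{propo}

\section{Proofs}\label{sec:proof}

We use four textbook facts, the last only for lower bounds.
\begin{itemize}
\item {\em Hoeffding's lemma and inequality.} A random sign $X$ satisfies $\E[e^{s(X-\E X)}]\le e^{s^2/2}$ for all real $s$. The average of $n$ independent signs differs from its mean by more than $z$ with probability at most $2e^{-nz^2/2}$.
\item {\em Wald's identity.} For i.i.d.\ integrable $Z_n$ and a stopping time $N$ of finite mean, $\E[Z_1+\dots+Z_N]=\E[Z_1]\,\E[N]$.
\item {\em Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever reaches $z>0$ with probability at most $1/z$.
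\item {\em The Bretagnolle-Huber inequality} \cite[Theorem 14.2]{LS20}. For probability measures $P,P'$ and an event $E$, we have $P(E)+P'(E^c)\ge\frac12e^{-\KL(P\|P')}$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:lb}}

\begin{lemma}\label{lem:coin}
Let $\xi$ be a uniform sign. Given $\xi$, let $X_1,X_2,\dots$ be i.i.d.\ signs with mean $\xi\theta$, where $0<\theta<1$. A sequential procedure that reads $X_1,\dots,X_N$, and may use independent randomness, misidentifies $\xi$ with probability at least $\frac14\exp(-2\theta^2\E[N]/(1-\theta^2))$.
\end{lemma}

\begin{proof}
We may assume $\E[N]<\infty$. Let $P_\pm$ be the law of everything the procedure sees, given $\xi=\pm1$. The log-likelihood ratio is $(X_1+\dots+X_N)\log\frac{1+\theta}{1-\theta}$. By Wald's identity, the average of $\KL(P_+\|P_-)$ and $\KL(P_-\|P_+)$ is
\[
\E[N]\,\theta\log\frac{1+\theta}{1-\theta}\;\le\;\frac{2\theta^2\,\E[N]}{1-\theta^2}\,.
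\]
Apply the Bretagnolle-Huber inequality with the smaller of the two divergences.
\end{proof}

Take $b_j\equiv\sigma$ and $a_i=\pm\sqrt\lambda$ with equal probabilities. Given $t_i$, the responses to task $i$ are i.i.d.\ signs with mean $t_i\sqrt\lambda\,\sigma$, and the other tasks supply only independent randomness. So Lemma \ref{lem:coin} applies to each task, with $\theta^2=\lambda\sigma^2$ and with $N$ the number of responses to that task. These numbers have expected sum at most $\Gamma$, and the theorem follows by convexity of the exponential. \qed

\subsection{Proof of Theorem \ref{thm:ub}}\label{sec:ub}

If the algorithm stops in line \ref{l:trivial}, it spends nothing and has error $1/2$, so \eqref{eq:ub} holds. Assume therefore that $L>\log2$ and $3r\le m$. Then $\Gamma\ge20Lm>10r$, so $n_0\ge1$.

\bigskip\noindent
{\bf Calibration.}
Let $G$ be the event that $|\hat a_k-a_k|\le|a_k|/21$ for all $k\in[r]$. Given the task parameters, the $n_0$ responses to anchor $k$ are independent signs with mean $\mu a_k$. Hoeffding's inequality and a union bound give $\P[G^c]\le\eta$. On $G$ we have $\hat a_k/a_k\in[\frac{20}{21},\frac{22}{21}]$, and hence $1\le w_ka_k\le1.1$.

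\bigskip\noindent
{\bf One task.}
Run the loop without its cap. Condition on the task parameters and on an outcome of line \ref{l:cal} in $G$. Whether worker $j$ receives task $i>r$ is decided before she arrives, and her parameter and responses are independent of the past. The successive values of $t_iy_jA_{ij}$ collected for task $i$ are therefore an initial segment of an i.i.d.\ sequence, which we complete with independent copies. By Lemma \ref{lem:vote}, we may apply Lemma \ref{lem:test} to this sequence. Let $N_i$ be its stopping time and $E_i$ the event that its stopped sum is negative. Task $i$ receives at most $N_i$ responses, and the loop can mislabel it only on $E_i$.

Now remove the conditioning. We have $\E[1/a_i^2]=1/\lambda=h^2$, so $\E[1/|a_i|]\le h$ by Jensen's inequality. Moreover $D$ is independent of $a_i$, and $\E[D]\le1.1h$. Hence
\begin{equation}\label{eq:avg}
\E[N_i\,\I_G]\;\le\;\frac{4L+4.2}{\lambda\sigma^2}\,,\qquad\qquad \P[E_i\cap G]\;\le\;e^{-L}\,.
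\end{equation}

\bigskip\noindent
{\bf Budget.}
Let $Q$ be the number of responses collected by the uncapped loop. One third of them are on anchors, so $Q\le\frac32\sum_{i>r}N_i$ on $G$. By \eqref{eq:avg} and $L>0.63$,
\begin{equation}\label{eq:Q}
\E[Q\,\I_G]\;\le\;\frac{(6L+6.3)\,m}{\lambda\sigma^2}\;\le\;\frac{16Lm}{\lambda\sigma^2}\;=\;0.8\,\Gamma\,.
\end{equation}
The capped loop collects at most $\min\{Q,\Gamma/(10\eta)\}$ responses, and the calibration collects $rn_0\le0.1\,\Gamma$. The expected total is thus at most $0.1\,\Gamma+0.8\,\Gamma+\P[G^c]\,\Gamma/(10\eta)\le\Gamma$.

\bigskip\noindent
{\bf Error.}
The cap changes the run only if $Q>\Gamma/(10\eta)$. By \eqref{eq:Q} and Markov's inequality, this happens together with $G$ with probability at most $8\eta$. So, outside an event of probability at most $9\eta$, the event $G$ holds and the cap has no effect. In that case fewer than $3r$ labels are guessed, and any other task $i$ is mislabelled only on $E_i$. Now \eqref{eq:avg} gives \eqref{eq:ub}. \qed

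\subsection{Proof of Lemma \ref{lem:vote}}

Since $|w_k|\le1.1/|a_k|$, we have $|Z|\le D$. Write $b=b_j$, $B=t_iA_{ij}$ and $\gamma=\frac1r\sum_kw_ka_k\in[1,1.1]$. Given $b$, the sign $B$ and the weight $y_j$ are independent, with means $ab$ and $\gamma b$. Thus $\E[Z]=\gamma a\sigma^2\ge a\sigma^2$.

The choice of $r$ gives $r^{-2}\sum_kw_k^2\le1.21/(r\lambda_{\min})\le1.21\,\sigma^2/4$. Applying Hoeffding's lemma to each anchor response,
\[
\E[e^{-uZ}\mid b,B]\;\le\;e^{-u\gamma bB}\,e^{1.21\,\sigma^2u^2/8}\,.
\]
For $0\le u\le3/2$ we have $|u\gamma b|\le1.65$. For $|z|\le1.65$ we have $\cosh z\le1+\frac23z^2$, because $(\cosh z-1)/z^2$ increases with $|z|$ and is less than $0.63$ at $1.65$. Also $b\sinh(u\gamma b)\ge ub^2$. Therefore
\[
\E[e^{-u\gamma bB}\mid b]\;=\;\cosh(u\gamma b)-ab\sinh(u\gamma b)\;\le\;1+\big(\tfrac23\cdot1.21\,u^2-au\big)\,b^2\,.
\]
Average over $b$, and use $1+z\le e^z$ and $1.21\,(\frac18+\frac23)<1$. \qed

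\subsection{Proof of Lemma \ref{lem:test}}

{\bf Stopping time.}
Since $2L/a\ge2L$, some $c\in\mathcal C$ satisfies $2L/a<c\le2L/a+h$. For this $c$ we have $g(n)\le c+a\sigma^2n/2$. Before time $N$ the walk lies below $g$, and its steps are at most $D$, so $S_n\le c+D+a\sigma^2n/2$ for all $n\le N$. Wald's identity at $N'=\min\{N,n\}$ gives
\[
a\sigma^2\,\E[N']\;\le\;\E[S_{N'}]\;\le\;c+D+\tfrac12a\sigma^2\,\E[N']\,.
\]
Rearranging and letting $n\to\infty$, we get $\sigma^2\E[N]\le2(c+D)/a\le4L/a^2+2(h+D)/a$. In particular $N$ is finite almost surely.

\bigskip\noindent
{\bf Wrong sign.}
If $S_N<0$, then $S_n\le-c-L\sigma^2n/c$ for some $n$ and some $c\in\mathcal C$. Fix $c\in\mathcal C$ and put $u=a+L/c\le3/2$. By \eqref{eq:vote},
\[
\exp\big(-uS_n-n\sigma^2u(u-a)\big)\;=\;\exp\big(-u\,(S_n+L\sigma^2n/c)\big)
\]
is a nonnegative supermartingale that starts at $1$. When $S_n\le-c-L\sigma^2n/c$, it is at least $e^{uc}=e^{L+ac}$. Ville's inequality and a union bound over $c$ give
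\[
\P[S_N<0]\;\le\;\sum_{c\in\mathcal C}e^{-L-ac}\;\le\;e^{-L}\sum_{s\ge1}e^{-ahs}\;=\;\frac{e^{-L}}{e^{ah}-1}\;\le\;\frac{e^{-L}}{ah}\,.
\]
This proves the lemma. \qed

\subsection{Proof of Corollary \ref{cor}}\label{sec:cor}

In both cases $\lambda_{\min}\sigma^2=\Omega(\lambda\sigma^2)=\Omega(1/\log m)$. Hence $r=O(\log m)$, $n_0=\Omega(m)$, and $n_0\mu^2\lambda_{\min}=\Omega(\log m)$. It follows that $3r/m+9\eta\to0$. The claims now follow from \eqref{eq:ub}, since $C_1\ge1$ and $C_\delta/4\le1/20$ by \eqref{eq:const}. \qed

\subsection{Proof of Proposition \ref{pro:barrier}}

Let $\epsilon=2^{-10}$. Let $\lambda_i$ take the values $1,\frac12,\epsilon$ with probabilities $\epsilon,\epsilon,1-2\epsilon$, and let $t_i$ be an independent uniform sign. This prior equals its quantized version in \cite{KO16}. Put $\ell=\lceil\log m\rceil$ and $\Gamma=m\ell/(C_\delta\lambda)$. For large $m$, let $b_j\equiv\sigma$ with $\sigma^2=1/(5\epsilon\ell)$, so that $\mu=\sigma$. Then $C_1\le121$ and $(C_\delta/4)(\Gamma/m)\lambda\sigma^2=51.2$, and $121\,e^{-51.2}<10^{-20}$.

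On this instance, Algorithm 1 of \cite{KO16} has three rounds, the first of which consists of one sub-round. That sub-round draws a random $(\ell,\ell)$-regular assignment graph, puts independent $\mathcal N(1,1)$ messages on its edges, and iterates $k=\sqrt{\log m}$ times (rounded to an integer). The resulting score $x_i$ is a sum over the non-backtracking walks of length $2k-1$ from $i$. Each walk contributes the product of the responses along it, times the initial message on its last edge. Task $i$ is permanently labelled $\sign(x_i)$ if $|x_i|$ exceeds
\[
\mathcal X=\sigma\ell\,\big((\ell-1)^2\rho^2\sigma^2\big)^{k-1}\,,\qquad\text{where }\;\rho^2=\frac1m\sum_{i'}\lambda_{i'}\,.
\]

By the law of large numbers, $\rho^2\le3\epsilon$ with probability $1-o(1)$. By \cite[Lemma 5]{KOS14}, the neighborhood of $i$ of radius $2k-1$ fails to be a tree with probability at most $3\ell^2(\ell-1)^{4k-4}/m=o(1)$. Suppose that $\rho^2\le3\epsilon$ and that the neighborhood is a tree, and condition on everything except the initial messages. Distinct walks end in distinct edges, so $x_i$ is exactly Gaussian with variance $V=\ell(\ell-1)^{2k-2}$. Whatever its mean, it lies in $[-\mathcal X,\mathcal X]$ with probability at most
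\[
\mathcal X/\sqrt V\;=\;\sigma\sqrt\ell\,\big((\ell-1)\rho^2\sigma^2\big)^{k-1}\;\le\;(5\epsilon)^{-1/2}(3/5)^{k-1}\;\to\;0\,.
\]
So the final label of task $i$ is $\sign(x_i)$ with probability $1-o(1)$. But $x_i$ uses only $\ell$ responses to task $i$. Given $\lambda_i=\epsilon$, Lemma \ref{lem:coin} with $\theta^2=\epsilon\sigma^2=1/(5\ell)$ shows that $\sign(x_i)$ is wrong with probability at least $\frac14e^{-2/5}-o(1)$. Finally, $(1-2\epsilon)\,e^{-2/5}/4>1/6$. \qed

\subsection{Proof of Proposition \ref{pro:mu}}

Write $a_i=\xi v_i$, where $\xi,v_1,\dots,v_m$ are independent uniform signs. Then $A_{ij}=v_iX_j$ with $X_j=\xi b_j$. Given $\xi$, the $X_j$'s are i.i.d.\ signs with mean $\xi\mu$. Regard the $v_i$'s as independent randomness. Then $v_i\hat t_i$ is an estimate of $\xi$ that reads at most $\Gamma$ of the $X_j$'s in expectation, and it is wrong exactly when $\hat t_i\ne t_i$. Apply Lemma \ref{lem:coin} with $\theta=\mu$. \qed

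\section{Discussion}\label{sec:disc}

The two factors in the exponent $\lambda\sigma^2$ found by Khetan and Oh have separate sources in this proof. The factor $\sigma^2$ comes from weighting each vote by an estimate of $b_j$, which makes both the drift and the variance of a vote proportional to $\E[b_j^2]$. The harmonic mean $\lambda$ comes from Wald's identity, by which a task costs on the order of $1/\lambda_i$. Votes on different tasks are dependent, because they share workers. This does not matter, since the budget and the error are both sums of expectations over single tasks.

The scheme uses adaptivity more heavily than that of \cite{KO16}: it updates the open tasks after every worker, and it shows the same anchors to all workers. The model permits both, but on a real platform the anchors could become known and would need replacing. We have not addressed the non-adaptive results of \cite{KO16}, and we have not optimized the constant $20$. We leave open the best constant in the exponent, and the best dependence on $\mu$ when $\Gamma/m$ grows polynomially in $m$.

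\end{document}
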